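# Chiral random matrix statistics for a quenched Dirac operator with local couplings and random topological charge density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a quenched chiral random matrix model on a periodic lattice in $d$ dimensions. Each site carries $N$ modes of one chirality. The same total number of modes of the opposite chirality are placed independently at uniformly random sites. Given the positions, the matrix elements are independent complex Gaussians. Their variance is a positive summable function of the separation with Lipschitz logarithm, for example an exponential. This function and $N$ stay fixed as the volume grows. For $d\ge5$ and every $N$, we prove that the chiral condensate is finite and positive, and that the smallest eigenvalues in Banks–Casher units converge in distribution to those of the chiral Gaussian unitary ensemble. For $d=4$ and large $N$, the ratios of the smallest eigenvalues have the same universal limit. If in addition the variance decays exponentially, these eigenvalues are asymptotically smaller than the inverse volume. The proofs rest on an exact formula for the distribution of the zero modes.

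## 1. Introduction

Random matrix theory describes the spectra of many systems that have a geometry by means of ensembles that have none. For the Dirac operator of QCD this takes a sharp form. Shuryak, Verbaarschot and Zahed [1] conjectured that the eigenvalues closest to zero are distributed as in the chiral Gaussian unitary ensemble (chGUE). The only parameter is the chiral condensate, which fixes the scale through the Banks–Casher relation [2].

The conjecture has been tested by deforming the ensemble. The hard edge statistics survive changes of an invariant potential [3], non-Gaussian entries [4] and dilution [5]. Jackson, Şener and Verbaarschot [6], and independently Guhr and Wettig [7], showed that in the quenched theory they survive the addition of a deterministic temperature term. All of these are mean field models. The authors of [6] point out that they leave out the spatial dependence of the matrix elements, and they assert that this does not change the universality class. That assertion is the subject of this paper.

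For matrices with spatial structure, delocalization is known in $d\ge3$ when the band width grows with the volume [8]. There is also recent work on the eigenvalues of non-Hermitian band matrices [9] and on diffusion in the Anderson model at fixed disorder [10]. The hard edge presents a further difficulty. The axial symmetry allows the amplitudes of the two chiralities to be rescaled in opposite directions, and this soft mode can make the density of states singular [11]. In four-dimensional quenched QCD it is driven by fluctuations of the topological charge. It is then predicted to make the condensate diverge, both in the chiral limit [12] and with the volume [13]. We know of no published proof of hard edge universality for a quenched model with exponentially decaying couplings and a fixed number of modes per site.

Our model is a schematic instanton liquid; for a numerical study of more realistic ones see [14]. The modes of one chirality sit at independent random sites. The topological charge therefore fluctuates locally, although its total is zero. We prove that, for the variance profiles described in section 2, the conjecture holds for $d\ge5$ with no condition on $N$. For $d=4$ and large $N$ it holds for ratios of eigenvalues, but for exponentially decaying profiles no finite condensate sets the scale.

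The method starts from the one-point generating function examined in section 4 of [6], which contains a compact and a non-compact integration. When the columns of the Dirac matrix are independent and identically distributed, the fermionic average can be done exactly for any spatial structure. It produces the Jacobian of a change of variables in the non-compact integral. The zero mode then solves a classical nonlinear equation with an explicit random right hand side. This information turns out to determine the joint law of the low eigenvalues.

Several ingredients are borrowed. We use the Kac–Rice formula for Gaussian linear forms [15] and its relation to moment maps [16]. The determinant identity for Poisson samples appears in [17]. Estimating fluctuations through a Green function follows [18], with the truncation argument of [19]. Recovering small singular values from a few rows of the inverse is an idea of Tao and Vu [4].

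The paper is organized as follows. Section 2 defines the model and states the results. Section 3 reduces the zero modes to a classical network, and section 4 estimates their fluctuations. In section 5 we show that a space of zero modes looks isotropic from a random site. Section 6 determines the ratios of the eigenvalues. The scale is treated in section 7 for $d\ge5$ and in section 8 for $d=4$.

## 2. The random matrix model and the results

Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$, $V=L^d$ and $n=NV$. Fix a function $P:\mathbb Z^d\to(0,\infty)$ and a number $\kappa$ such that
$$\sum_xP(x)=1,\qquad P(x)\le e^{\kappa}P(x')\quad\text{for nearest neighbours }x,x'. \tag{1}$$
An example is $P(x)\propto e^{-\kappa|x|}$, with any $\kappa>0$. The periodization $P_L$ of $P$ satisfies (1) on $\Lambda$.

The Dirac operator is
$$D=\begin{pmatrix}0&W\\W^\dagger&0\end{pmatrix},$$
where $W$ is $n\times n$. Row $i$ has a position $x_i$, and there are $N$ rows at every site. The columns are independent. Each chooses a uniform position $y\in\Lambda$ and then has independent centred complex Gaussian entries of variance
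$$S_{iy}=P_L(x_i-y)/N.$$
Almost surely $W$ is invertible. The eigenvalues of $D$ are $\pm\lambda_k$, with $0<\lambda_1\le\lambda_2\le\dots$. The condensate at mass $m$ is
$$\Sigma_L(m)=\frac1n\,\mathbb E\sum_k\frac m{\lambda_k^2+m^2}.$$

In the chGUE all entries of $W$ have variance $1/n$. There the numbers $n\lambda_k$ converge jointly in distribution to the points $\zeta_1<\zeta_2<\dots$ of the determinantal process with kernel [1, 20]
$$2\sqrt{xy}\,\frac{xJ_1(2x)J_0(2y)-yJ_0(2x)J_1(2y)}{x^2-y^2}.$$

In both theorems $d$, $N$ and $P$ are fixed and $L\to\infty$.

**Theorem 1.** *Let $d\ge5$ and $N\ge1$, and assume (1). Then $\Sigma=\lim_{m\to0}\lim_{L\to\infty}\Sigma_L(m)$ exists and $1\le\Sigma<\infty$. For every $k$,*
$$(n\Sigma\lambda_1,\dots,n\Sigma\lambda_k)\to(\zeta_1,\dots,\zeta_k)\quad\text{in distribution}.$$

**Theorem 2.** *Let $d=4$ and assume (1). There is an $N_0$, depending only on $\kappa$, such that for $N\ge N_0$ and every $k$,*
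$$\Big(\frac{\lambda_2}{\lambda_1},\dots,\frac{\lambda_k}{\lambda_1}\Big)\to\Big(\frac{\zeta_2}{\zeta_1},\dots,\frac{\zeta_k}{\zeta_1}\Big)\quad\text{in distribution}. \tag{2}$$
*If moreover $P$ decays exponentially, then with probability tending to one*
$$L^{-C/N}\le n\lambda_1\le\exp\big(-c\sqrt{N^{-1}\log L}\,\big). \tag{3}$$

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and $P$. From section 4 on we assume that either $d\ge5$, or $d=4$ and $N\ge N_0$. We write $\langle f\rangle=V^{-1}\sum_{y\in\Lambda}f_y$, and $|x|$ for the graph distance.

## 3. Reduction to a classical network

We need a slightly larger ensemble. Append $s\in\{0,1,2\}$ *auxiliary rows*, for which $S_{iy}=1$, and put $M=n+s$. Vectors are written $\Phi=(\phi,z)\in\mathbb C^n\times\mathbb C^s$.

Columns with a position in $\Lambda$ are called *local*. We also allow *global* columns, which have the label $o$ and variances $S_{io}=1$. Fix $t\in\{0,1\}$, and put $t_o=t$ and $t_y=1$ for $y\in\Lambda$. A random column has label $y$ with probability $t_y/(V+t)$. When $t=0$ the label $o$ is omitted.

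For a vector $\Phi$ with nonzero entries, define
$$a_i=|\Phi_i|^2=e^{u_i},\qquad b_y=\sum_iS_{iy}a_i=e^{v_y},\qquad X_{iy}=\frac{t_yS_{iy}a_i}{b_y},\qquad r_i=\sum_yX_{iy}. \tag{4}$$
Note that $\sum_iX_{iy}=t_y$. We regard the $X_{iy}$ as conductances between rows and labels. For a function $f$ on rows and labels, and a charge $q$ of total zero, put
$$\mathcal E(f)=\sum_{i,y}X_{iy}(f_i-f_y)^2,\qquad R(q)=\sup_f\frac{(q\cdot f)^2}{\mathcal E(f)}.$$
A *zero mode* of a set of columns is a vector with $w^\dagger\Phi=0$ for each column $w$ in the set.

**Proposition 3.** *(a) For the zero mode of $M-1$ independent columns, $r/(V+t)$ is uniformly distributed on the probability simplex. The vector $r$ determines $u$ up to an additive constant.*

*(b) Let $\ell$ be the projective line of zero modes of $M-2$ independent columns. Let $G(u)$ be smooth, real and invariant under the addition of constants. Then for every measurable $\chi\ge0$ on projective space,*
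$$\mathbb E\int_\ell\chi\,\frac i{2\pi}\partial G\wedge\bar\partial G=\frac{V+t}{M-1}\,\mathbb E\big[\chi\,R(\nabla_uG)\big], \tag{5}$$
*where the right hand side refers to the zero mode in (a).*

*Proof.* We use the following form of the Kac–Rice formula [15]. Let $w_1,\dots,w_k$ be independent nondegenerate centred complex Gaussian vectors in $\mathbb C^M$, and let $Z$ be their projective space of zero modes. Then, for forms $\alpha$ of complementary degree,
$$\mathbb E\int_Z\alpha=\int\omega_1\wedge\dots\wedge\omega_k\wedge\alpha,\qquad\omega_j=\frac i{2\pi}\partial\bar\partial\log\mathbb E|w_j^\dagger\Phi|^2.$$
Our labels are independent, so averaging over them replaces every $\omega_j$ by the same form
$$\omega=\frac i{2\pi}\partial\bar\partial U,\qquad U(u)=\frac1{V+t}\sum_yt_yv_y.$$

The gradient of $U$ is $\rho=r/(V+t)$. Its Hessian is $\mathcal E/(V+t)$, minimized over the values at the labels. Thus $U$ is strictly convex modulo constants. Since $U-\max_iu_i$ is bounded, $u\mapsto\rho$ is a diffeomorphism from $\mathbb R^M/\mathbb R$ onto the open simplex.

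With $\theta_i=\arg\Phi_i$ we have $\omega=(2\pi)^{-1}\sum_id\rho_i\wedge d\theta_i$. Hence $\omega^{M-1}$ is uniform in $\rho$ and $\theta$, which proves (a).

For (b), use the identity $\alpha\wedge\omega^{M-2}=(M-1)^{-1}(\operatorname{tr}_\omega\alpha)\,\omega^{M-1}$ for $(1,1)$-forms. For $\alpha=\frac i{2\pi}\partial G\wedge\bar\partial G$, the trace is $\nabla G\cdot(\operatorname{Hess}U)^{-1}\nabla G=(V+t)R(\nabla G)$. ∎

The simplest consequence concerns the quark propagator. Take $s=1$ and $t=0$, and write the auxiliary row as $-g^\dagger$, where $g$ is a standard complex Gaussian vector. The zero mode of the $n$ columns is $(W^{-\dagger}g,1)$, with $W^{-\dagger}=(W^\dagger)^{-1}$. Let $\rho_*$ be the auxiliary component of $\rho$. By (4),
$$\rho_*=|z|^2\langle b^{-1}\rangle,\qquad|\phi|^2=n\big(\langle b\rangle-|z|^2\big).$$
Therefore
$$Y:=|W^{-\dagger}g|^2=n\Big(\frac{\hat\Sigma^2}{\rho_*}-1\Big),\qquad\hat\Sigma^2:=\langle b\rangle\langle b^{-1}\rangle\ge1. \tag{6}$$
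By Proposition 3, $n\rho_*$ converges to a standard exponential variable. In particular $Y\to\infty$ in probability.

## 4. Fluctuations of the zero mode profile

In this section $\Phi$ is the zero mode of Proposition 3(a), for any $s$ and $t$.

The network obeys a lower bound that holds for every $\Phi$. If $y,y'\in\Lambda$ are neighbours, (1) gives $|v_y-v_{y'}|\le\kappa$ and $X_{iy}\le e^{2\kappa}X_{iy'}$. Hence
$$(f_y-f_{y'})^2\le2\sum_iX_{iy}(f_i-f_y)^2+2e^{2\kappa}\sum_iX_{iy'}(f_i-f_{y'})^2.$$
We sum over bonds and use the Sobolev inequality on the torus. This gives
$$\mathcal E(f)\ge c\sum_{y\sim y'}(f_y-f_{y'})^2\ge c\,\|f-f_*\|_{2d/(d-2)}^2, \tag{7}$$
where $f_*$ is a median of $f$ on $\Lambda$ and norms refer to counting measure on $\Lambda$.

For a charge $q$ on $\Lambda$ of total zero, let $h$ be its potential, defined up to a constant by $\mathcal E(h,f)=q\cdot f$ for all $f$. It is harmonic at the rows and at $o$. Put $\beta=(d-2)/2d$.

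**Lemma 4.** *If $\|q\|_1\le2$, then $R(q)\le C\|q\|_\infty^{2\beta}$, and the $k$-th largest value of $|h-h_*|$ on $\Lambda$ is at most $C\min(k^{-2\beta},\|q\|_\infty^\beta)$.*

*Proof.* Interpolation gives $\|q\|_{2d/(d+2)}\le C\|q\|_\infty^\beta$. With (7) this bounds $R(q)=\mathcal E(h)$, and then $\|h-h_*\|_\infty$.

Next let $f=\min((h-h_*)_+,\delta)$. Then $\mathcal E(f)\le\mathcal E(h,f)=q\cdot f\le\delta$. If $h-h_*\ge\delta$ at $k$ sites, (7) gives $\delta^2k^{2\beta}\le C\delta$. The same argument applies to $-h$. ∎

By Proposition 3 we may write $r_i=(V+t)|\gamma_i|^2$, with $\gamma$ uniform on the unit sphere of $\mathbb C^M$. Let $F$ be a function of $(v_y)_{y\in\Lambda}$ that is invariant under the addition of constants. Put $q=\nabla_vF$ and let $h$ be its potential.

A variation $(\delta u,\delta v)$ is harmonic at the labels and has charge $\delta r_i$ at row $i$. Hence $\delta F=\sum_ih_i\,\delta r_i$. Since $r_ih_i=\sum_yX_{iy}h_y$, Jensen's inequality gives, for any constant $h_*$,
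$$|\nabla_\gamma F|^2\le4(V+t)\sum_ir_i(h_i-h_*)^2\le4(V+t)\sum_yt_y(h_y-h_*)^2.$$
The term $y=o$ is bounded by the largest term in $\Lambda$, by the maximum principle. The set where some $\gamma_i$ vanishes has codimension two and plays no role. The Poincaré and concentration inequalities on the sphere [21] now give
$$\mathbb E|F-\mathbb EF|^p\le CN^{-p/2}\,\mathbb E\|h-h_*\|_2^p\qquad(p=2,3), \tag{8}$$
$$\mathbb E\,e^{F-\mathbb EF}\le\exp\big(CN^{-1}\sup\|h-h_*\|_2^2\big). \tag{9}$$

Take $F=\theta(v_y-\langle v\rangle)$, whose mean is zero by translation invariance. Lemma 4 bounds $\|h-h_*\|_2^2$ by $C\theta^2\sum_{k\le V}k^{-4\beta}$. Thus, for all real $\theta$,
$$\mathbb E\,e^{\theta(v_y-\langle v\rangle)}\le\begin{cases}e^{C\theta^2/N},&d\ge5,\\ V^{C\theta^2/N},&d=4.\end{cases} \tag{10}$$
A union bound shows that $\max_y|v_y-\langle v\rangle|\le\frac12\log V$ with probability tending to one. For $d=4$ this requires $N$ to be large, and it is our choice of $N_0$. Consequently
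$$\frac{\max_yb_y}{\sum_yb_y}\to0,\qquad\frac{\max_yb_y^{-1}}{\sum_yb_y^{-1}}\to0\qquad\text{in probability}, \tag{11}$$
where $y$ runs over $\Lambda$.

**Lemma 5.** *Let $d\ge5$, and let $\langle\cdot\rangle_Q$ be the average over a cube $Q$ of side $l\le L$. As $l\to\infty$, uniformly in $L$,*
$$\mathbb E\,\big|\langle e^{\pm(v-\langle v\rangle)}\rangle_Q-\mathbb E\,e^{\pm(v_0-\langle v\rangle)}\big|\to0.$$

*Proof.* Let $F=\log\langle e^{\pm(v-\langle v\rangle)}\rangle_Q$. Its gradient satisfies $\|q\|_1\le2$ and
$$\|q\|_\infty\le l^{-d}\exp\big(2\max_Q|v-\langle v\rangle|\big).$$
By (10) this tends to zero in probability. Lemma 4 and dominated convergence give $\mathbb E\|h-h_*\|_2^2\to0$, so $\operatorname{Var}F\to0$ by (8). The claim follows because $e^F$ is bounded in $L^2$ by (10). ∎

Finally we estimate resistances between charges on the rows. Put $r_i^\circ=\sum_{y\in\Lambda}X_{iy}$. For a probability vector $\mu$ on the rows, let
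$$\epsilon(\mu)=\sum_i\frac{\mu_i^2}{r_i^\circ},\qquad\hat\mu_y=\sum_i\frac{\mu_iX_{iy}}{r_i^\circ}\quad(y\in\Lambda).$$
The Cauchy–Schwarz inequality gives $|\mu\cdot f-\hat\mu\cdot f|^2\le\epsilon(\mu)\,\mathcal E(f)$. Lemma 4 applies to $\hat\mu-1/V$. Hence
$$|\mu\cdot f-\langle f\rangle|\le\big(\epsilon(\mu)^{1/2}+C\|\hat\mu\|_\infty^\beta\big)\,\mathcal E(f)^{1/2}. \tag{12}$$
Let $r_*^\circ$ be the sum of $r_i^\circ$ over the auxiliary rows. We need three cases.

(i) For $\mu=r^\circ/V$, we have $\epsilon(\mu)=\hat\mu_y=1/V$.

(ii) For $\mu_i=a_i/|\Phi|^2$, both $\epsilon(\mu)$ and $\|\hat\mu\|_\infty$ are at most
$$\max_i\frac{\mu_i}{r_i^\circ}\le\frac{N\max_yb_y}{|\phi|^2}\le\frac{\max_yb_y}{(1-r_*^\circ/V)\sum_yb_y}.$$
The last step uses $|z|^2=r_*^\circ/(V\langle b^{-1}\rangle)\le r_*^\circ\langle b\rangle/V$. By (11) the bound tends to zero in probability.

(iii) For $\mu_i=a_i/|z|^2$ on the auxiliary rows, we have $\epsilon(\mu)=1/r_*^\circ$ and $\hat\mu_y=b_y^{-1}/\sum_{y'}b_{y'}^{-1}$. By (11), $\|\hat\mu\|_\infty\to0$ in probability.

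## 5. Isotropy of the zero modes

Take $s=1$ and fix $K\ge1$. Let $\mathcal N$ be the space of zero modes of $n-K$ independent local columns. It has dimension $K+1$. We identify it isometrically with $\mathbb C^{K+1}$.

**Proposition 6.** *Project one more independent local column orthogonally onto $\mathcal N$, and normalize the result. Its conditional law $\pi$ given $\mathcal N$ converges weakly, in probability, to the uniform law on the unit sphere.*

*Proof.* Let $G=\langle v\rangle-\log|\Phi|^2$. Its gradient is the difference of the charges (i) and (ii). By (12), $R(\nabla G)\to0$ in probability in the ensemble with $t=1$. Choose $\delta_L\to0$ so slowly that $\chi=\mathbf 1\{R(\nabla G)\le\delta_L\}$ equals one with probability tending to one.

In that ensemble the number of global columns converges to a Poisson variable of mean $N$. Conditioning it to take a fixed value therefore costs a bounded factor. We do this twice.

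- If exactly $K$ of the $M-1$ columns are global, the zero mode is uniform in the projective space $\mathbb P(\mathcal N)$. Hence the expected volume of $\{\chi=0\}$ in $\mathbb P(\mathcal N)$ tends to zero.
- If exactly $K-1$ of the $M-2$ columns are global, $\ell$ is a uniformly random line in $\mathbb P(\mathcal N)$. Hence (5) gives $\mathbb E\int_{\mathbb P(\mathcal N)}\chi\,|\nabla G|^2\to0$, where the gradient is now taken along $\mathbb P(\mathcal N)$.

Together these show that this gradient tends to zero in measure.

For a local column $w$, the quantity $\mathbb E\log|w^\dagger\Phi|^2$ equals $\langle v\rangle$ plus a constant. Thus, for unit vectors $\Phi\in\mathcal N$,
$$G(\Phi)=\int\log|\xi^\dagger\Phi|^2\,d\pi(\xi)+\text{const}.$$
The gradient of $\log|\xi^\dagger\Phi|^2$ has a finite $L^{3/2}$ norm that does not depend on $\xi$. So $\nabla G$ is uniformly integrable and tends to zero in $L^1$, in probability. By the Poincaré inequality, so does $G$ minus its mean.

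By (A1) in the appendix, the integral of every nonconstant spherical harmonic of $\mathbb P(\mathcal N)$ against $\pi$ tends to zero. Since $\pi$ is invariant under multiplication by phases, the proposition follows. ∎

## 6. Ratios of the smallest eigenvalues

We first apply the propagator to local sources. Put $\phi^0=W^{-\dagger}g$ and $\phi^j=W^{-\dagger}e_j$ for $1\le j\le K$. Let $\mathcal N$ be the space of zero modes of the last $n-K$ columns, with auxiliary row $-g^\dagger$. The vectors
$$\Phi^0=(\phi^0,1),\qquad\Phi^j=(\phi^j,0)$$
form the basis of $\mathcal N$ dual to the functionals $z,w_1^\dagger,\dots,w_K^\dagger$.

Given $\mathcal N$, the first functional is fixed. By Proposition 6 the directions of the others are asymptotically independent and uniform. Gram matrices are unitarily invariant, so we may treat the first direction as uniform too. Let $Z$ be a square matrix of size $K+1$ with independent standard complex Gaussian entries. We conclude:

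**(G)** The Gram matrix of the normalized vectors $\Phi^0,\dots,\Phi^K$ converges in distribution to $(Z^\dagger Z)^{-1}$, rescaled to have unit diagonal. It is asymptotically independent of $\mathcal N$.

Since $Y\to\infty$, the same limit holds for $\phi^0,\dots,\phi^K$. Every $2\times2$ principal block of $(Z^\dagger Z)^{-1}$ has the law that the whole matrix has for $K=1$. Therefore the squared modulus of each limiting overlap is uniform on $[0,1]$.

Statement (G) does not yet determine the spectrum, because typical local sources could miss some eigenvectors. The next lemma excludes this. Given $W$, let $\sigma$ be the law of the normalized vector $W^{-\dagger}e_j$, with $j$ uniform and with an independent uniform phase. Let $\sigma'$ be the law of the normalized vector $W^{-\dagger}g$. Put $\sigma_k=\int(\xi\xi^\dagger)^{\otimes k}d\sigma(\xi)$, and define $\sigma'_k$ in the same way.

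**Lemma 7.** *For every $k$, $\mathbb E\operatorname{Tr}(\sigma_k-\sigma'_k)^2\to0$.*

*Proof.* By (G) and the exchangeability of the columns, $\mathbb E\operatorname{Tr}\sigma_k^2$ and $\mathbb E\operatorname{Tr}\sigma_k\sigma'_k$ both tend to $1/(k+1)$. Hence
$$\mathbb E\operatorname{Tr}\sigma_k'^2=\frac1{k+1}+\mathbb E\operatorname{Tr}(\sigma_k-\sigma_k')^2+o(1). \tag{13}$$

To bound the left hand side, take $s=2$ and $t=0$. The zero modes of the $n=M-2$ columns form a line, parametrized by $z\in\mathbb C^2$. On it $|\Phi|^2=z^\dagger Az$, where $A-1$ is the Gram matrix of $W^{-\dagger}g_1$ and $W^{-\dagger}g_2$.

Let $G=\log(|\Phi|^2/|z|^2)$, and let $\omega_1$ and $\omega_A$ be the Fubini–Study forms of $|z|^2$ and $z^\dagger Az$. Integration by parts gives
$$\int_\ell\frac i{2\pi}\partial G\wedge\bar\partial G=\int G\,\omega_1-\int G\,\omega_A=2\int G\,\omega_1-\log\det A.$$
The last step uses that $A^{-1}\det A$ is unitarily equivalent to $A$. The law of $A$ is invariant under unitary conjugation. The expectation of the right hand side is therefore
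$$\mathbb E\log\frac{A_{11}A_{22}}{\det A}=\sum_{k\ge1}\frac1k\,\mathbb E\Big(\frac{|A_{12}|^2}{A_{11}A_{22}}\Big)^k. \tag{14}$$
Since $Y\to\infty$, the $k$-th expectation in this sum is $\mathbb E\operatorname{Tr}\sigma_k'^2+o(1)$.

On the other hand, $\nabla G$ is the difference of the charges (ii) and (iii). By (12),
$$R(\nabla G)^{1/2}\le(r_*^\circ)^{-1/2}+o(1).$$
Here $r_*^\circ/V$ has the Beta$(2,M-2)$ law. In particular the error tends to zero in $L^2$, and $\mathbb E(V/r_*^\circ)=M-1$. By (5), the quantity (14) is at most $1+o(1)$.

We insert (13) and use $\sum_{k\le k_0}1/(k(k+1))=1-1/(k_0+1)$. This gives
$$\limsup_{L\to\infty}\sum_{k\le k_0}\frac1k\,\mathbb E\operatorname{Tr}(\sigma_k-\sigma'_k)^2\le\frac1{k_0+1}.$$
Since $k_0$ is arbitrary, the lemma follows. ∎

Consider a monomial in the overlaps of several unit vectors, sampled independently given $W$. As a function of one sample $\xi$, it either averages to zero over the phase of $\xi$, or it has the form $\operatorname{Tr}O(\xi\xi^\dagger)^{\otimes k}$ with $\|O\|_{HS}\le1$. By Lemma 7, samples from $\sigma$ can be replaced one at a time by samples from $\sigma'$, with an error that tends to zero. The error bound is uniform in the other samples. So the replacement is also valid jointly with any bounded function of $W$ and $g$.

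Now let
$$p_k=\frac{\lambda_k^{-2}}{\sum_j\lambda_j^{-2}}.$$
For independent Gaussian vectors $g_0=g,g_1,\dots,g_K$, the Gram matrix of the $W^{-\dagger}g_a$ is $\sum_j\lambda_j^{-2}$ times
$$Q_{ab}=\sum_kp_k\,\bar g_{ak}g_{bk}, \tag{15}$$
where the $g_{ak}$ are standard complex Gaussians independent of $p$. We have shown that $Q$, rescaled to unit diagonal, has the limit stated in (G).

For the chGUE, unitary invariance shows that the Gram matrix of the $W^{-\dagger}g_a$, divided by $n^2$, converges to $(Z^\dagger Z)^{-1}$. By (A2), the sequence $(p_k)$ therefore has the same limiting law in both models. In this limit $p_1>0$ almost surely, since otherwise the overlaps would vanish with positive probability. As $p_k/p_1=(\lambda_1/\lambda_k)^2$, this proves (2), for $d=4$ with $N\ge N_0$ and also for $d\ge5$.

## 7. The microscopic scale for $d\ge5$

Take $s=1$ and $t=0$, and put
$$\Sigma_L^0=\big(\mathbb E\,e^{v_0-\langle v\rangle}\;\mathbb E\,e^{\langle v\rangle-v_0}\big)^{1/2}.$$
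By Jensen's inequality and (10), $1\le\Sigma_L^0\le C$. Lemma 5 with $Q=\Lambda$ shows that $\hat\Sigma-\Sigma_L^0\to0$ in probability. We first identify $\Sigma_L^0$ with the condensate.

Let $W'$ have a Poisson number of local columns, with mean $n$, and no auxiliary rows. Put $H=m+W'W'^\dagger/m$. Adding a column changes $\operatorname{Tr}H^{-1}$ by at most $1/m$. Hence, for fixed $m$,
$$n^{-1}\mathbb E\operatorname{Tr}H^{-1}=\Sigma_L(m)+o(1).$$

This quantity converges as $L\to\infty$. Indeed, we may delete the entries of long range, the very large entries, and the columns at overcrowded sites. This changes $W'$ arbitrarily little in normalized mean square, and hence changes the condensate arbitrarily little, uniformly in $L$. The truncated matrix is uniformly bounded, and each of its mean spectral moments is independent of $L$ for large $L$.

Given $W'$, let $\phi'$ be complex Gaussian with covariance $H^{-1}$. For a source matrix $j\ge0$,
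$$\mathbb E\,e^{-\phi'^\dagger j\phi'}=\mathbb E\,\frac{\det H}{\det(H+j)}.$$
This is the analogue of the one-point generating function of [6]. Put $a'_i=|\phi'_i|^2$ and $b'_y=e^{v'_y}=m+\sum_iS_{iy}a'_i$.

**Lemma 8.** *The variables $E_i=a'_i\big(m+N\sum_yS_{iy}/b'_y\big)$, $1\le i\le n$, are independent standard exponentials.*

*Proof.* The density of $\phi'$ is $\pi^{-n}\mathbb E[\det H\,e^{-\phi'^\dagger H\phi'}]$. The exponential multiplies the Poisson intensity of the columns by $e^{-|w^\dagger\phi'|^2/m}$. It also leaves the factor
$$\exp\Big(-m|\phi'|^2-N\sum_y(1-m/b'_y)\Big)=e^{-\sum_iE_i}.$$

The determinant is affine in each rank one term of $H$, and the factorial moment measures of a Poisson process are products. For the new intensity we therefore have $\mathbb E\det H=\det\mathbb EH$. A Gaussian integral shows that $\mathbb EH$ is the complex Hessian of
$$\mathcal U=m|\phi'|^2+N\sum_y\log b'_y.$$
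Now $E_i=\partial\mathcal U/\partial\log a'_i$. So the determinant of this Hessian is the Jacobian of the map $a'\mapsto E$, and this map is injective by convexity. Thus $E$ has density $e^{-\sum_iE_i}$ on the image. The image has full measure because the total mass is one. ∎

Add one more independent exponential $E_*$, and put $T=(E_*+\sum_iE_i)/V$. Then $T=N+o(1)$. We couple the massless zero mode to $\phi'$ by setting $r_i=E_i/T$, as Proposition 3 allows. Normalize the zero mode so that $\langle b\rangle=\langle b^{-1}\rangle=\hat\Sigma$. Below, $o(\cdot)$ refers to convergence in probability at fixed $m$.

Let $\alpha=|\phi'|^2/n=\langle b'\rangle-m$. For fixed $m$ it is bounded in $L^2$, and $\mathbb E\alpha=\Sigma_L(m)+o(1)$. Summing the definition of $E_i$ gives
$$\langle1/b'\rangle=\alpha+\frac1m\Big(1-\frac1n\sum_iE_i\Big)=\alpha+o(1).$$

For a function $f$ on $\Lambda$, put $I_i(f)=\sum_yS_{iy}e^{-f_y}$. Differentiation shows that $v$ and $v'$ minimize, respectively, the convex functions
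$$\Gamma(f)=\sum_{i\le n}E_i\log I_i(f)+E_*\log\sum_ye^{-f_y}+T\sum_yf_y,$$
$$\Gamma_m(f)=\sum_{i\le n}E_i\log\big(m/N+I_i(f)\big)+N\sum_y\big(f_y+me^{-f_y}\big).$$
At $f=v$ and at $f=v'$, both $\langle f\rangle$ and $\log\langle e^{-f}\rangle$ are tight. At these two points we thus have $\Gamma_m-\Gamma=\Pi+o(n)$, where
$$\Pi(f)=\sum_{i\le n}E_i\log\Big(1+\frac m{NI_i(f)}\Big)+mn\langle e^{-f}\rangle.$$
The inequalities $x/(1+x)\le\log(1+x)\le x$ give
$$\Pi(v')\ge2mn\alpha+o(n),\qquad\Pi(v)\le2mn\hat\Sigma+o(n).$$
From $\Gamma_m(v')\le\Gamma_m(v)$ we obtain
$$0\le\Gamma(v')-\Gamma(v)\le2mn(\hat\Sigma-\alpha)+o(n). \tag{16}$$
In particular $\alpha\le\Sigma_L^0+o(1)$.

For the opposite bound put $\delta=v'-v$. Let $\bar\delta_i$ be the mean of $\delta$ under the probability weights $X_{iy}/r_i$. Then
$$\Gamma(v')-\Gamma(v)=T\sum_ir_i\log\sum_y\frac{X_{iy}}{r_i}e^{\bar\delta_i-\delta_y}\ \ge\ cT\sum_{i,y}X_{iy}\min\big((\bar\delta_i-\delta_y)^2,1\big).$$
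By the argument leading to (7), the right hand side is at least $cT\sum_{y\sim y'}\min((\delta_y-\delta_{y'})^2,1)$. So (16) shows that $\delta$ changes by more than $m^{1/4}$ on a fraction of the bonds that is at most $C\sqrt m+o(1)$.

Now average over all translates $Q$ of a cube of side $l$. The Cauchy–Schwarz inequality gives
$$\sqrt{(\alpha+m)\alpha}+o(1)=\sqrt{\langle b'\rangle\langle1/b'\rangle}\ \ge\ \operatorname{avg}_Q\sqrt{\langle b'\rangle_Q\langle1/b'\rangle_Q}.$$
For fixed $l$ and small $m$, the function $\delta$ is almost constant on almost all cubes. On those cubes we may replace $b'$ by $b$. For large $l$, Lemma 5 shows that $\langle b\rangle_Q\langle1/b\rangle_Q$ is close to $(\Sigma^0_L)^2$ on almost all cubes. Letting $L\to\infty$, then $m\to0$, then $l\to\infty$, we find
$$\lim_{m\to0}\limsup_{L\to\infty}|\Sigma_L(m)-\Sigma_L^0|=0.$$
Since $\Sigma_L(m)$ converges for every $m$, the limit $\Sigma$ exists and $\Sigma^0_L\to\Sigma$.

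It remains to show that $\Sigma$ sets the scale of the eigenvalues. By (6), $(n\Sigma)^2/(Y+1)$ converges to a standard exponential. In the notation of section 6, let $B$ be the squared distance from $\Phi^0/|\Phi^0|$ to the span of $\Phi^1,\dots,\Phi^K$. By (G), $B$ converges to the Beta$(1,K)$ law and is asymptotically independent of $\mathcal N$. On the other hand,
$$\tau=\frac{(n\Sigma)^2}{(Y+1)B}$$
is a function of $\mathcal N$. It equals $(n\Sigma)^2$ times the squared norm of the functional $z$ on $\mathcal N$.

Thus $\tau B$ is asymptotically exponential, with asymptotically independent factors. The characteristic function of the logarithm of a Beta variable has no zeros. Hence $\tau$ converges to the Gamma$(K+1)$ law. With (15),
$$(n\Sigma\lambda_k)^2=(1+o(1))\,\frac\tau K\cdot\frac{KBQ_{00}}{p_k}. \tag{17}$$

For the chGUE, (17) holds with $\Sigma=1$, and $\tau$ converges to $(Z^\dagger Z)_{00}$, which also has the Gamma$(K+1)$ law. By section 6, the joint limit of $(p,Q_{00},B)$ is the same in the two models, for every $K$. The limit of $\tau/K$ tends to one as $K\to\infty$. Therefore $(n\Sigma\lambda_k)_k$ has the same limit as in the chGUE. This proves Theorem 1.

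## 8. The microscopic scale for $d=4$

Again take $s=1$ and $t=0$. We have $Y\lambda_1^2=Q_{00}/p_1$, and the logarithm of this quantity is tight by section 6. By (6), $\log(n\hat\Sigma\lambda_1)$ is then tight. It therefore suffices to estimate $\hat\Sigma$.

From (10), $\mathbb E\hat\Sigma^2\le L^{C/N}$. Markov's inequality gives the first bound in (3).

For the second bound, assume $P_L(x)\le Ce^{-\kappa'|x|}$ with $\kappa'>0$. We first show that the network has few long bonds:
$$\mathbb E\sum_{i\le n}X_{i0}|x_i|^2\le C. \tag{18}$$
By (4), the sum of $X_{i0}$ over the rows at $x$ is at most $P_L(x)e^{v_x-v_0}/P(0)$. Let $\varrho$ be the largest $|x|$ for which $v_x-v_0>\kappa'|x|/2$, or zero if there is none. The sum in (18) is at most $\varrho^2+C$, so we need $\mathbb E\varrho^2\le C$.

Suppose $\varrho\in[l,2l)$, with $l$ large. Cover the region $|x|<2l$ by a grid of cubes whose side is a small fixed fraction of $l$. Since $v$ is $\kappa$-Lipschitz, its averages over two adjacent cubes differ by at least $cl$, for one of a bounded number of pairs. Write such a difference as $F=q\cdot v$. It has mean zero. We claim that $\mathbb E|F|^3\le C$. This implies $\mathbb P(l\le\varrho<2l)\le Cl^{-3}$, and hence (18).

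Let $\mathcal G$ map a neutral charge on $\Lambda$ to its potential on $\Lambda$, normalized to have mean zero. By (7), $\mathcal G\le C(-\Delta)^{-1}$ as quadratic forms. Thus the $k$-th largest eigenvalue of $\mathcal G$ is at most $C(V/k)^{1/2}$.

The charge $q$ is the divergence of a flow inside the two cubes, with squared norm at most $Cl^{-2}$. Choose $\nu\ge cV/l^4$ disjoint translates $q_1,\dots,q_\nu$ of $q$, and let $\mathbf q$ be the matrix with these columns. The flows have disjoint supports, so $\|\mathcal G^{1/2}\mathbf q\|^2\le Cl^{-2}$. The $k$-th singular value of $\mathcal G\mathbf q$ is therefore at most $C(\nu/k)^{1/4}$. By convexity,
$$\sum_{j\le\nu}\|\mathcal Gq_j\|_2^3\le C\sum_{k\le\nu}(\nu/k)^{3/4}\le C\nu.$$
Translation invariance gives $\mathbb E\|\mathcal Gq\|_2^3\le C$, and (8) proves the claim.

We can now bound the long waves of $v$ from below. Let $e$ be a real Fourier mode with $\|e\|_2=1$ and momentum $\theta$, where $0<|\theta|\le L^{-2/3}$. Extend it to the rows by $e_i=e(x_i)$, with the value zero on the auxiliary row. By (18), $\mathbb E\,\mathcal E(e)\le C|\theta|^2$. The potential $h=\mathcal Ge$ satisfies
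$$e\cdot h\ge1/\mathcal E(e),\qquad\|h\|_2^2\le\|\mathcal G\|\,e\cdot h\le CL^2|\theta|^{-2},$$
where the scalar products are over $\Lambda$.

Write $r_i=VE_i/\sum_jE_j$ with independent standard exponentials $E_i$. For $F=e\cdot v$, the formula $\delta F=\sum_ih_i\delta r_i$ gives $E_i\,\partial F/\partial E_i=r_ih_i=\sum_yX_{iy}h_y$. Integration by parts in the $E_i$ then yields
$$\operatorname{Cov}\Big(F,\sum_ie_iE_i\Big)=\mathbb E\Big[e\cdot h+\sum_{i,y}X_{iy}(e_i-e_y)h_y\Big]\ \ge\ c|\theta|^{-2}-CL.$$
The last term is negligible, and $\sum_ie_iE_i$ has variance $N$. Hence $\mathbb EF^2\ge c/(N|\theta|^4)$.

Let $\Theta$ be the root mean square of $v-\langle v\rangle$ over $\Lambda$. Summing over the modes gives $\mathbb E\Theta^2\ge cN^{-1}\log L$. The gradient of $\Theta$ has norm $V^{-1/2}$, so its potential has norm at most $CL^2V^{-1/2}=C$. By (8), $\operatorname{Var}\Theta\le C/N$. Therefore $\Theta\ge c\sqrt{N^{-1}\log L}$ with probability tending to one.

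Finally, the function $x\mapsto\cosh\sqrt x$ is convex, so
$$\hat\Sigma^2=V^{-2}\sum_{y,y'}\cosh(v_y-v_{y'})\ \ge\ \cosh(\sqrt2\,\Theta).$$
This gives the second bound in (3) and completes the proof of Theorem 2.

## 9. Conclusions

We have derived chGUE statistics for the smallest eigenvalues of a quenched Dirac operator with local Gaussian couplings satisfying (1) and a fixed density of modes. For $d\ge5$ the limit has the conjectured Banks–Casher scale, for every $N$. For $d=4$ and large $N$ the ratios remain universal, while for exponentially decaying couplings the effective condensate diverges with the volume. A power law divergence is expected [12, 13]. We have proved a power law upper bound and only a weaker lower bound.

The independent positions of the columns are essential, because they make the fermionic average exactly computable. Our argument does not cover a regular arrangement of both chiralities, a strictly finite range, or $d\le3$. It also does not cover the deterministic Matsubara term of [6], for which the columns are no longer identically distributed. Including that term is the natural next problem.

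## Appendix A: Two auxiliary facts

**(A1)** *On $\mathbb{CP}^K$, convolution with $\log|\xi^\dagger\Phi|^2$ multiplies each space of nonconstant spherical harmonics by a nonzero number.*

By the Funk–Hecke formula, the multiplier in degree $k\ge1$ is a nonzero multiple of $\int_0^1\log x\;\mathcal P_k(x)(1-x)^{K-1}dx$. Here $\mathcal P_k$ is the Jacobi polynomial for the weight $(1-x)^{K-1}$. Rodrigues' formula and $k$ integrations by parts turn this into a nonzero multiple of $\int_0^1(1-x)^{k+K-1}dx$. The boundary terms vanish.

**(A2)** *Let $\Omega$ be the compact space of sequences $p_1\ge p_2\ge\dots\ge0$ with $p_0:=1-\sum_{k\ge1}p_k\ge0$, in the product topology. For $p\in\Omega$ and independent standard complex Gaussians $g_{ak}$, put*
$$Q_{ab}=\sum_{k\ge1}p_k\bar g_{ak}g_{bk}+p_0\delta_{ab},\qquad\hat Q_{ab}=\frac{Q_{ab}}{\sqrt{Q_{aa}Q_{bb}}}.$$
*Suppose that the finite blocks of $\hat Q$ converge in law along a sequence of random $p$. Then $p$ converges in law, and its limit is determined by that of $\hat Q$.*

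The terms $p_k(\bar g_{ak}g_{bk}-\delta_{ab})$ with $k>k_0$ have total variance at most $1/k_0$. So the law of $\hat Q$ depends continuously on $p$. By compactness it is enough to recover $p$ from the infinite array $\hat Q$.

By the law of large numbers in Hilbert–Schmidt norm, the eigenvalues of the $K\times K$ block, divided by $K$, converge as $K\to\infty$ to the decreasing sequence
$$\vartheta_k=\mathbb E\,\frac{p_k|g_k|^2}{p_0+\sum_{j\ge1}p_j|g_j|^2},\qquad k\ge1.$$
Define $\vartheta_0$ by the same formula, with the convention $|g_0|=1$. Then $\vartheta_0=1-\sum_{k\ge1}\vartheta_k$.

If $p\ne p'$, let $I=\{k\ge0:p_k>p'_k\}$. The fraction of the denominator contributed by $I$ is almost surely strictly larger for $p$ than for $p'$. Hence $\sum_I\vartheta_k>\sum_I\vartheta'_k$, and $\vartheta$ determines $p$.

## References

[1] E.V. Shuryak and J.J.M. Verbaarschot, Nucl. Phys. A560 (1993) 306; J.J.M. Verbaarschot and I. Zahed, Phys. Rev. Lett. 70 (1993) 3852.

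[2] T. Banks and A. Casher, Nucl. Phys. B169 (1980) 103.

[3] G. Akemann, P.H. Damgaard, U. Magnea and S. Nishigaki, Nucl. Phys. B487 (1997) 721.

[4] T. Tao and V. Vu, Geom. Funct. Anal. 20 (2010) 260.

[5] Z. Che and P. Lopatto, *Universality of the least singular value for sparse random matrices*, Electron. J. Probab. 24 (2019).

[6] A.D. Jackson, M.K. Şener and J.J.M. Verbaarschot, *Universality of correlation functions in random matrix models of QCD*, Nucl. Phys. B506 (1997) 612.

[7] T. Guhr and T. Wettig, Nucl. Phys. B506 (1997) 589.

[8] S. Dubova, F. Yang, H.-T. Yau and J. Yin, *Delocalization of non-mean-field random matrices in dimensions $d\ge3$*, arXiv:2507.20274.

[9] Y. Han, *Poisson and Ginibre statistics for non-Hermitian Gaussian block band matrices*, arXiv:2612.04018.

[10] *Quantum diffusion at fixed weak disorder in the three-dimensional Anderson model*, arXiv:2612.44282.

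[11] R. Gade, Nucl. Phys. B398 (1993) 499.

[12] S.R. Sharpe, Phys. Rev. D46 (1992) 3146; C. Bernard and M. Golterman, Phys. Rev. D46 (1992) 853.

[13] P.H. Damgaard, Nucl. Phys. B608 (2001) 162.

[14] J.C. Osborn and J.J.M. Verbaarschot, Phys. Rev. Lett. 81 (1998) 268.

[15] A. Edelman and E. Kostlan, Bull. Amer. Math. Soc. 32 (1995) 1; B. Shiffman and S. Zelditch, Geom. Funct. Anal. 18 (2008) 1422.

[16] G. Malajovich and J.M. Rojas, Theoret. Comput. Sci. 315 (2004) 525.

[17] M. Dereziński, F. Liang and M.W. Mahoney, *Exact expressions for double descent and implicit regularization via surrogate random design*, NeurIPS 2020.

[18] A. Naddaf and T. Spencer, *Estimates on the variance of some homogenization problems*, preprint (1998); A. Gloria and F. Otto, Ann. Probab. 39 (2011) 779.

[19] G. Stampacchia, Ann. Inst. Fourier 15 (1965) 189.

[20] P.J. Forrester, Nucl. Phys. B402 (1993) 709.

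[21] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.
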